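# Minimax rates for regression with a low-rank nuisance: every design and every rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In panel regression with latent factors, the coefficient of a known matrix $X$ must be estimated in the presence of noise and of an unknown matrix of rank at most $r$. Existing optimality results require strong factors, a particular type of regressor, or a bounded number of factors. We determine the minimax error up to universal constants for every $X$ and every $r$, with no other condition on the nuisance. The rate is an explicit function of the singular values of $X$, and it remains exact at the boundary of identifiability. It is attained by extrapolating a smoothed log-determinant in its smoothing parameter, for independent noise with known variance and bounded kurtosis.

## 1 Introduction

Low-rank models are a standard way to account for unobserved confounding in panel data, in econometrics (Bai, 2009) and in causal machine learning (Athey et al., 2021; Farias et al., 2021). For $N$ units and $T$ periods, one observes

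$$Y=\beta^*X+\Gamma+E\in\mathbb R^{N\times T},\qquad \operatorname{rank}\Gamma\le r, \tag{1}$$

where $X$ is a known regressor or treatment pattern, $\Gamma$ is unknown and $E$ is noise. The target is the scalar $\beta^*$. Large components of $\Gamma$ can be estimated and removed. Weak components may go undetected and still bias the estimate, by an amount that depends on $X$ and $r$.

We determine the best achievable error. Let $s_1\ge\dots\ge s_n>0$ be the nonzero singular values of $X$. For $n>2r$, define $\lambda>0$ and $v$ by

$$\pi_j=\frac{s_j^2}{s_j^2+\lambda^2},\qquad \sum_{j=1}^n\pi_j=2r+\frac12,\qquad v=\sum_{j=1}^n\pi_j(1-\pi_j).$$

At noise level $\sigma$, the minimax error is of order

$$\rho=\frac{\sigma\sqrt v}{\lambda\log(2+v)}=\frac{\sigma\,\|(X^\top X+\lambda^2I)^{-1}X^\top\|_F}{\log(2+v)}. \tag{2}$$

**Related works.** Bai (2009) and Moon and Weidner (2015) analyze least squares under strong factors, and Juodis and Weidner (2026) give upper bounds for it when the rank grows. Farias et al. (2021) allow general treatment patterns. They obtain the rate $\sigma/\|X\|_F$ up to logarithms for a bounded number of strong factors, under conditions relating $X$ to $\Gamma$.

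The closest works allow weak factors. Zhu (2019) obtains the rate $(NT)^{-1/2}$ for a bounded number of factors when $X$ is a low-rank matrix plus independent Gaussian noise. Armstrong et al. (2022) let $\Gamma$ depend arbitrarily on $X$, as we do, and they allow more general noise than ours. For dense, well-conditioned regressors their bias bound is of order $\sigma r/\min(N,T)$. It is optimal when $r$ is bounded and $N\asymp T$. These results leave open the optimal dependence on the design and the rank.

A vector analogue of (1) is the estimation of a Gaussian location under sparse shifts, where logarithmic gains also occur (Carpentier et al., 2021; Kotekal and Gao, 2024).

We make two contributions:

- We prove that no estimator has error smaller than a universal multiple of $\rho$, whatever $X$ and $r$ are.
- We construct an estimator and a confidence interval attaining $\rho$, without assuming Gaussian noise.

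Table 1 gives special cases, derived in Section 3.

| Design | Minimax error divided by $\sigma$ |
|---|---|
| Bounded $s_1/s_n$ | $r\,/\,\big(\lVert X\rVert_F\log(2+\min(r,n-2r))\big)$ |
| Staggered adoption, $n\times n$, $r\le n/4$ | $r^{3/2}/\big(n\log(2+r)\big)$ |
| Any $X$ of rank $2r+1$ | $(\sum_j s_j^{-2})^{1/2}$ |
| $s_j=2^{-j}$ | $1/s_{2r+1}$ |
| Any $X$, bounded $r$ | $(\sum_{j>2r}s_j^2)^{-1/2}$ |

*Table 1: Instances of (2), up to constants.*

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants. We write $X=USV^\top$ with $S=\operatorname{diag}(s_j)$, and set

$$P=\operatorname{diag}(\pi_j),\qquad A=\operatorname{diag}\big(\sqrt{\pi_j/s_j}\big),\qquad \widetilde M=AU^\top MVA\quad(M\in\mathbb R^{N\times T}).$$

For a square matrix $Z$, let

$$Z^\sharp=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad J=I_n^\sharp,\qquad L=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.$$

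The Hermitian part of $H$ is $\operatorname{Re}H$. We often use that $\operatorname{Re}H\succeq aI$ with $a>0$ implies $\|H^{-1}\|\le1/a$.

**Model.** In (1), $X$ and $\Gamma$ are deterministic, and $r\ge1$ and $\sigma>0$ are known.

**Assumption 1.** The rank of $X$ satisfies $n\ge2r+1$.

This is necessary. Otherwise $X$ is a difference of two matrices of rank at most $r$, and $\beta^*$ is not identifiable.

**Assumption 2.** The entries of $E$ are independent and centered, with variance $\sigma^2$ and fourth moment at most $\kappa\sigma^4$.

For Gaussian noise, the minimax error is

$$\mathcal R(X,r)=\inf\Big\{t:\ \exists\hat\beta,\ \sup_{\beta^*\in\mathbb R,\ \operatorname{rank}\Gamma\le r}\mathbb P(|\hat\beta-\beta^*|>t)\le\tfrac14\Big\}.$$

### 1.1 Main result and proof structure

**Theorem 1.** Under Assumption 1, $c\rho\le\mathcal R(X,r)\le C\rho$.

The two inequalities are Propositions 1 and 2. For the upper bound we compare candidates $b,b'$ in pairs, as in estimation by tests (Birgé, 2006). Each comparison has three ingredients:

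- Without noise, the derivative of a log-determinant loss at smoothing level $1$ selects the true candidate with margin at least $v$.
- With noise, the determinant can be estimated at smoothing level $K$ once $|b-b'|\gtrsim\sigma\sqrt v/(\lambda K)$.
- Extrapolating from level $K$ to level $1$ multiplies errors by $e^{CK}$, so the margin permits $K\asymp\log(2+v)$.

The main difficulty is the last step. It needs an a priori bound of the order of the margin, which can be much smaller than $r$. Lemma 3 provides one, after a differential operator has removed the term that obstructs it.

### 1.2 Preliminary lemma

Let $v_+=\sum_{j\le2r}(1-\pi_j)$, $v_-=\sum_{j>2r}\pi_j$ and $k=\max(2r,\#\{j:\pi_j>1/2\})$.

**Lemma 1.**

1. $\widetilde X=P$ and $\|A^2\|_F^2=v/\lambda^2$.
2. $v\ge1/4$, $v_-=v_++1/2$, and $v/2-1/4\le v_+\le2v$.
3. $k-2r\le8v$ and $\sum_{j>k}s_j^2\le4\lambda^2v$.

*Proof.* The first item follows from the definitions and $s_j^2=\lambda^2\pi_j/(1-\pi_j)$.

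A sum of independent Bernoulli$(\pi_j)$ variables is an integer with mean $2r+1/2$, so its variance $v$ is at least $1/4$. The value of the mean also gives $v_-=v_++1/2$. Clearly $v\le v_++v_-$. If $\pi_{2r}\ge1/2$ then $v_+\le2v$, and otherwise $v_+\le v_-\le2v$.

Finally, $(k-2r)/2\le v_-\le4v$, and $\pi/(1-\pi)\le4\pi(1-\pi)$ for $\pi\le1/2$. ∎

### 1.3 Minimax lower bound

**Proposition 1.** Under Assumption 1, $\mathcal R(X,r)\ge c\rho$.

The proof, in Appendix C, uses moment matching (Lepski et al., 1999; Cai and Low, 2011). We cut the spectrum of $X$ into three parts. On the largest singular values, the nuisance cancels a change in $\beta^*$ exactly. On the smallest, random rank-one matrices imitate that change. On the intermediate ones, we hide a change of rank along random orthogonal directions, which brings the total rank down to $r$ under both hypotheses.

### 1.4 Smoothing

Spectral losses of a residual matrix are used for (1) by Moon and Weidner (2018). Smoothed versions are analyzed through their first-order conditions in multitask regression by Massias et al. (2020). Those works use the nuclear norm. We use the smoothed loss $\log\det(Z^\top Z+y^2I)$, because a determinant can be estimated without bias. We also allow a complex shift of $Z$, as in Girko's (1984) Hermitization.

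For an $n\times n$ matrix $Z$, define

$$H_Z=yI+Z^\sharp-\alpha J-i\gamma L,\qquad p_Z(\alpha,\gamma,y)=\det H_Z.$$

Equivalently,

$$p_Z=\det\big(Z^\top Z-\alpha(Z+Z^\top)+i\gamma(Z-Z^\top)+(\alpha^2+\gamma^2+y^2)I\big). \tag{3}$$

Let $\varphi_Z(\gamma,y)=-\partial_\alpha\log p_Z|_{\alpha=0}$, and define the score

$$\psi(Z)=\varphi_Z(0,1)=\operatorname{Tr}\big[(Z+Z^\top)(I+Z^\top Z)^{-1}\big].$$

**Lemma 2.** Let $Z=P+Q_1\Sigma Q_2^\top$, where $Q_1,Q_2\in\mathbb R^{n\times r}$ have orthonormal columns and $\Sigma$ is diagonal and invertible. Then

$$\psi(Z)\ge v,\qquad \operatorname{Tr}Q_i^\top(I-P)Q_i\le4\psi(Z)\quad(i=1,2).$$

*Proof.* Let $\Pi_Z$ be the orthogonal projector onto the graph $\{(x,Zx)\}$. Then $\psi(Z)=\operatorname{Tr}L\Pi_Z$.

The graphs of $P$ and $Z$ coincide above $\ker Q_2^\top$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of this common subspace within the graphs of $P$ and $Z$, respectively. Both have rank $r$, so

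$$\psi(Z)=\psi(P)-\operatorname{Tr}L\Pi+\operatorname{Tr}L\Pi'\ge\psi(P)-2r+\operatorname{Tr}(I-L)\Pi.$$

Since $2\pi/(1+\pi^2)\ge\pi+\pi(1-\pi)$ on $[0,1]$, we have $\psi(P)-2r\ge v$.

The range of $\Pi$ has the basis $(x,Px)$, where $x$ runs over the columns of $(I+P^2)^{-1}Q_2$. Its Gram matrix is $Q_2^\top(I+P^2)^{-1}Q_2\preceq I$. The quadratic form of $I-L$ at $(x,Px)$ is $\|(I-P)x\|^2$. Hence

$$\psi(Z)\ge v+\tfrac14\operatorname{Tr}Q_2^\top(I-P)^2Q_2.$$

The identity $I-P=(I-P)^2+P(I-P)$ gives the claim for $Q_2$. The claim for $Q_1$ follows from $\psi(Z^\top)=\psi(Z)$. ∎

## 2 Extrapolated log-determinant estimator

We first embed the score in an analytic family that it dominates. For a function $f(\gamma,y)$, set

$$\mathcal Df(y)=\tfrac12\Big[(3-y^2)f+(1-y^2)\,y\,\partial_yf+\tfrac12(1-y^2)^2\,\partial_\gamma^2f\Big]_{\gamma=0}.$$

In particular, $\mathcal D\varphi_Z(1)=\psi(Z)$.

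**Lemma 3** (proof in Appendix A). If $Z$ is real and $\operatorname{rank}(Z-P)\le r$, then $\psi(Z)\ge v$ and

$$|\mathcal D\varphi_Z(y)|\le C_0|y|^8\,\psi(Z)\qquad\text{whenever }\operatorname{Re}y\ge1/2.$$

A bound of this type makes analytic continuation stable (see Trefethen, 2020). Fix an integer $C_1\ge\max(1,\log(4C_0))$, and let

$$K=\Big\lceil\frac{\log(2+v)}{C_1\log64}\Big\rceil,\qquad y(w)=\frac{K-(K-1)w}{1+w},\qquad w_0=1-\frac1K.$$

The map $y(\cdot)$ sends the unit disc onto $\{\operatorname{Re}y>1/2\}$, with $y(0)=K$ and $y(w_0)=1$. For a polynomial $p(\alpha,\gamma,y)$ with $p(0,0,K)\ne0$, expand near $w=0$

$$g(w)=y(w)^{-9}\,\mathcal D\big(-\partial_\alpha\log p|_{\alpha=0}\big)(y(w))=\sum_{j\ge0}g_jw^j,$$

and define

$$\mathcal T[p]=\sum_{0\le j<C_1K}g_jw_0^j.$$

If $p(0,0,K)=0$, set $\mathcal T[p]=0$. Let $\mathcal K$ be the complex polydisc $\{|\alpha|,|\gamma|,|y-K|\le K/8\}$.

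**Lemma 4** (proof in Appendix A). There is a universal $\eta>0$ with the following property. If $Z$ is real, $\operatorname{rank}(Z-P)\le r$, and a polynomial $p$ satisfies $|p/p_Z-1|\le\eta$ on $\mathcal K$, then $\operatorname{Re}\mathcal T[p]\ge v/4$.

For two candidates $b\ne b'$, form the normalized residual at their midpoint and its debiased determinant:

$$Z_{b,b'}(Y)=\frac{2\widetilde Y-(b+b')P}{b-b'},\qquad \hat p_{b,b'}=\mathcal W\,p_{Z_{b,b'}(Y)},\qquad \mathcal W=\exp\Big(-\frac{\sigma^2}2\sum_{i,j}\partial_{Y_{ij}}^2\Big).$$

The operator $\mathcal W$ acts on polynomials in $Y$, so its series is finite. Given a radius $t$, define

$$\mathcal S=\big\{b:\ \operatorname{Re}\mathcal T[\hat p_{b,b'}]>0\ \text{ for all }b'\text{ with }|b-b'|\ge t\big\},\qquad\hat\beta=\inf\mathcal S,$$

with $\hat\beta=0$ if $\mathcal S$ is empty. This definition is semialgebraic in $Y$, hence measurable.

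**Proposition 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Take $t=C_2\kappa^{1/4}\varepsilon^{-1/2}\rho$ for a large enough universal $C_2$. Then, for every $\beta^*$ and every $\Gamma$ of rank at most $r$,

$$\mathbb P(|\hat\beta-\beta^*|\le t)\ge1-\varepsilon.$$

*Proof.* Exchanging $b$ and $b'$ changes the sign of $Z_{b,b'}$. By (3), $\hat p_{b',b}(\alpha,\gamma,y)=\hat p_{b,b'}(-\alpha,-\gamma,y)$. Therefore $\mathcal T[\hat p_{b',b}]=-\mathcal T[\hat p_{b,b'}]$, and $\mathcal S$ has diameter at most $t$. It suffices to show that $\beta^*\in\mathcal S$.

With $u=2/(\beta^*-b')$, we have $Z_{\beta^*,b'}(Y)=P+u\widetilde\Gamma+u\widetilde E$. Let $\mathcal A$ be the event

$$\sup_{b':\,|b'-\beta^*|\ge t}\ \sup_{\mathcal K}\ \Big|\frac{\hat p_{\beta^*,b'}}{p_{P+u\widetilde\Gamma}}-1\Big|\le\eta.$$

By Lemma B.2, $\mathbb P(\mathcal A)\ge1-\varepsilon$. On $\mathcal A$, Lemma 4 applies with $Z=P+u\widetilde\Gamma$ for each such $b'$, so $\beta^*\in\mathcal S$. ∎

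**Computation.** For any matrix $H$ and $a\ne b$, one has $\partial_{H_{ab}}\partial_{H_{ba}}\det H=-\partial_{H_{aa}}\partial_{H_{bb}}\det H$. With $u=2/(b-b')$, this gives

$$\hat p_{b,b'}=\sum_{j=0}^n\frac{(-\sigma^2u^2)^j}{j!}\,\partial_x^j\partial_{x'}^j\det\big(H_{Z_{b,b'}}+\operatorname{diag}(xA^2,x'A^2)\big)\Big|_{x=x'=0}.$$

The comparison statistic is thus a rational function of $(b,b')$ of degree polynomial in $n$, computable by interpolation. Given $\widetilde Y$, $A$ and $P$, quantifier elimination in two variables describes $\mathcal S$ in polynomially many arithmetic operations (Basu et al., 2006).

## 3 Examples

We derive Table 1, using $v/\lambda^2=\sum_j\pi_j^2/s_j^2$.

**Well-conditioned designs.** If $s_1/s_n$ is bounded, then $\pi_j\asymp r/n$ and $1-\pi_j\asymp(n-2r)/n$. Hence $v\asymp\min(r,n-2r)$ and $\sqrt v/\lambda\asymp r/\|X\|_F$. For a typical standard Gaussian $X$ with $N\ge2T$ and $r\le T/4$, the rate is $\sigma r/(\sqrt{NT}\log(2+r))$. This is smaller than $\sigma r/\min(N,T)$ by a factor $\sqrt{N/T}\log(2+r)$.

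**Staggered adoption.** The $n\times n$ matrix $X_{ij}=\mathbf 1\{j\ge i\}$ has singular values $s_j=\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}\asymp n/j$. For $r\le n/4$, this gives $\lambda\asymp n/r$ and $v\asymp r$.

**Minimal rank.** If $n=2r+1$, then $\sum_j(1-\pi_j)=1/2$. So every $\pi_j\ge1/2$, $v\asymp1$ and $\rho\asymp\sigma(\sum_js_j^{-2})^{1/2}$. Two designs at the same distance from the matrices of rank $2r$ can therefore have minimax errors that differ by a factor of order $\sqrt r$.

**Geometric decay.** The definition of $\lambda$ always implies

$$\sum_{j>2r}s_j^2\ge\lambda^2/2,\qquad \sum_{j\le2r+1}\lambda^2/s_j^2\ \ge\sum_{j\le2r+1}(1-\pi_j)\ge1/2. \tag{4}$$

For $s_j=2^{-j}$, this gives $\lambda\asymp s_{2r+1}$, and $v\le\sum_j\min(s_j^2/\lambda^2,\lambda^2/s_j^2)\le C$.

**Bounded rank.** By (4), $1-\pi_j\ge1/(4r+2)$ for $j>2r$. Hence $\lambda^2/2\le\sum_{j>2r}s_j^2\le(4r+2)\lambda^2v_-$. Both $v$ and $v_-$ are at most $2r+1/2$.

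**Conclusion.** The minimax error in (1) is determined by two spectral quantities, $\lambda$ and $v$, for every design and rank. The result concerns one coefficient and independent noise of known variance, and its constants have not been optimized. We do not determine the cost of an unknown variance or of dependent noise.

## A Technical lemmas

### Proof of Lemma 3

By continuity, we may take $Z=P+Q_1\Sigma Q_2^\top$ as in Lemma 2. Write $\psi=\psi(Z)\ge v$ and $Q=\operatorname{diag}(Q_1,Q_2)$. All bounds below are taken at $\alpha=0$, on the complex domain

$$\Omega=\{(\gamma,y):|\gamma|\le1/8,\ \operatorname{Re}y\ge1/4\}.$$

On $\Omega$, every real $M$ satisfies $\operatorname{Re}H_M\succeq I/8$, hence $\|H_M^{-1}\|\le8$. The scalar case gives $|y^2+\gamma^2+x^2|\ge1/64$ for real $x$.

*Step 1: replacing $P$ by $I$.* Set

$$F=(\Sigma^\sharp)^{-1}+Q^\top H_P^{-1}Q,\qquad F_1=(\Sigma^\sharp)^{-1}+Q^\top H_I^{-1}Q.$$

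Since $H_Z=H_P+Q\Sigma^\sharp Q^\top$, we have $p_Z=p_P\det(\Sigma^\sharp)\det F$.

For $H\in\{H_P,H_I\}$ we have $\|H\|\le6|y|$, so

$$\operatorname{Re}(H^{-1})=H^{-1}(\operatorname{Re}H)(H^{-1})^*\succeq c|y|^{-2}I.$$

Consequently $F$, $F_1$, and every matrix that differs from one of them by a real skew-symmetric matrix, have inverses of norm at most $C|y|^2$.

The matrix $W=\operatorname{diag}((I-P)^{1/2},(I-P)^{1/2})$ commutes with $H_P$, $H_I$ and $J$, and $H_I-H_P=WJW$. Thus

$$F-F_1=Q^\top W\,H_P^{-1}JH_I^{-1}\,WQ.$$

The middle factor and its $\alpha$-derivative have norm at most $C$, and $\|WQ\|_F^2\le8\psi$ by Lemma 2. Hence $\|F-F_1\|_*+\|\partial_\alpha(F-F_1)\|_*\le C\psi$. Since $\|\partial_\alpha F_1\|\le64$, the resolvent identity gives

$$\big|\operatorname{Tr}F^{-1}\partial_\alpha F-\operatorname{Tr}F_1^{-1}\partial_\alpha F_1\big|\le C|y|^4\psi. \tag{5}$$

*Step 2: an explicit formula.* Put

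$$\Delta=y^2+\gamma^2+(1-\alpha)^2,\quad \mu=1-\alpha^2-\gamma^2-y^2,\quad B=Q_1^\top Q_2,\quad R=-\Sigma^{-1}-B/2.$$

Inverting $H_I$, whose four blocks are scalar, yields

$$F_1=F_2+R^\sharp,\qquad F_2=Q^\top H_I^{-1}Q+\tfrac12B^\sharp=\frac1{2\Delta}\begin{pmatrix}2yI&-(\mu-2i\gamma)B\\(\mu+2i\gamma)B^\top&2yI\end{pmatrix}.$$

The matrix $2\Delta F_2$ is even in $\alpha$, and $\partial_\alpha\Delta=-2$ at $\alpha=0$. Differentiating $\det F_1=(2\Delta)^{-2r}\det(2\Delta F_2+2\Delta R^\sharp)$ therefore gives

$$-\partial_\alpha\log\det F_1=-\frac{4r}\Delta+\frac2\Delta\operatorname{Tr}F_1^{-1}R^\sharp.$$

Moreover $\varphi_P=\sum_j2\pi_j/(y^2+\gamma^2+\pi_j^2)$, so

$$\varphi_P-\frac{4r}\Delta=\frac1\Delta+\sum_j\frac{2\pi_j(1-\pi_j^2)}{\Delta\,(y^2+\gamma^2+\pi_j^2)}=O(v).$$

Together with (5), these identities show that on $\Omega$

$$\varphi_Z=\frac2\Delta\operatorname{Tr}F_1^{-1}R^\sharp+O(|y|^4\psi). \tag{6}$$

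*Step 3: linearizing in $R$.* Let $R_i$ be the singular values of $R$. At $(\gamma,y)=(0,1)$ we have $\Delta=2$ and $F_2=I/2$, so (6) gives

$$\sum_i\frac{2R_i^2}{1/4+R_i^2}\le C\psi.$$

Let $R_0$ retain the singular values of $R$ that are at most $1$. Then $\|R_0\|_F^2+\operatorname{rank}(R-R_0)\le C\psi$. With $F_3=F_2+R_0^\sharp$,

$$\operatorname{Tr}F_1^{-1}R^\sharp-\operatorname{Tr}F_2^{-1}R_0^\sharp=\operatorname{Tr}(F_3^{-1}-F_1^{-1})F_2-\operatorname{Tr}F_3^{-1}R_0^\sharp F_2^{-1}R_0^\sharp.$$

The first matrix on the right has rank at most $2\operatorname{rank}(R-R_0)$, and norm at most $C|y|^2$ because $\|F_2\|\le9$. The second trace is at most $C|y|^4\|R_0\|_F^2$ in modulus. Hence on $\Omega$

$$|\varphi_Z-f|\le C|y|^4\psi,\qquad\text{where } f=\frac2\Delta\operatorname{Tr}F_2^{-1}R_0^\sharp. \tag{7}$$

*Step 4: $\mathcal D$ annihilates $f$.* Let $b_i$ be the singular values of $B$, and let $a_i$ be the diagonal entries of $R_0$ in the singular bases of $B$. Put $\xi=(1+\gamma^2+y^2)/y$, so that $\mu^2+4\gamma^2=y^2(\xi^2-4)$. Inverting $F_2$ in $2\times2$ blocks gives

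$$f=\frac\mu{y^2}\,h(\xi),\qquad h(\xi)=-\sum_i\frac{8a_ib_i}{4+(\xi^2-4)b_i^2}.$$

The denominators do not vanish on $\Omega$, since $F_2$ is invertible there.

On functions of $(\gamma^2,y)$, the operator $\partial=y\partial_y+\frac12(1-y^2)\partial_\gamma^2$, evaluated at $\gamma=0$, obeys the product and chain rules. Direct calculation gives $\partial\xi=0$ and $\partial(\mu/y^2)=(y^2-3)/y^2$. Therefore

$$2\mathcal Df=(3-y^2)f+(1-y^2)\partial f=\frac{(3-y^2)(1-y^2)+(1-y^2)(y^2-3)}{y^2}\,h(\xi)=0.$$

For $\operatorname{Re}y\ge1/2$, apply Cauchy's estimates to (7), with radius $1/4$ in $y$ and $1/8$ in $\gamma$. They give $|\mathcal D\varphi_Z(y)|=|\mathcal D(\varphi_Z-f)(y)|\le C_0|y|^8\psi$. ∎

### Proof of Lemma 4

First take $p=p_Z$, and write $\psi=\psi(Z)$. By Lemma 3, $g$ is analytic in the unit disc, $g(w_0)=\psi$, and

$$|g(w)|\le\frac{C_0\psi}{|y(w)|}\le\frac{2C_0\psi}{K|1-w_0w|}.$$

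Parseval's identity gives $(\sum_j|g_j|^2)^{1/2}\le2C_0\psi K^{-1}(1-w_0^2)^{-1/2}$. By Cauchy–Schwarz and $1-w_0^2\ge1/K$,

$$|\mathcal T[p_Z]-\psi|\le\frac{2C_0\psi\,w_0^{C_1K}}{K(1-w_0^2)}\le2C_0e^{-C_1}\psi\le\psi/2.$$

Thus $\operatorname{Re}\mathcal T[p_Z]\ge v/2$.

Now suppose $|p/p_Z-1|\le\eta\le1/2$ on $\mathcal K$. Then $\log(p/p_Z)$ is analytic there and bounded by $2\eta$. For $|w|\le1/64$ we have $|y(w)-K|\le K/16$. By Cauchy's estimates, the functions $g$ associated with $p$ and $p_Z$ differ by at most $C\eta$ on this disc. Their $j$-th coefficients therefore differ by at most $C\eta\,64^j$, and

$$|\mathcal T[p]-\mathcal T[p_Z]|\le C\eta\,64^{C_1K}\le C\eta\,64^{C_1}(2+v).$$

Since $v\ge1/4$, this is at most $v/4$ for a small universal $\eta$. ∎

## B Concentration inequalities

The first lemma uses the orthogonality of the minors of a random matrix, as do Bordenave et al. (2022). Since $\mathcal W$ commutes with translations, we may let it act on the variable $E$.

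**Lemma B.1.** Let $H\in\mathbb C^{2n\times2n}$ be invertible and $u\in\mathbb C$. Set

$$q(E)=\frac{\det(H+u\widetilde E^\sharp)}{\det H},\qquad x=8\sqrt\kappa\,\sigma^2|u|^2\|H^{-1}\|^2\,\frac v{\lambda^2}.$$

Under Assumption 2, if $x\le1/2$ then $\mathbb E|\mathcal Wq(E)-1|^2\le2x$.

*Proof.* Each entry of $E$ enters through a matrix of rank at most two, so $q$ has degree at most two in each entry. The operator $\mathcal W$ replaces $1,E_{ij},E_{ij}^2$ by $1,E_{ij},E_{ij}^2-\sigma^2$. With $s^2=2\sqrt\kappa\sigma^2$, the Gram matrix of the latter three variables is dominated by

$$\operatorname{diag}(1,2\sigma^2,2\kappa\sigma^4)\preceq\operatorname{diag}(1,s^2,2s^4).$$

The right side is the Gram matrix of $1,\zeta,\zeta^2$ for a circular complex Gaussian $\zeta$ of variance $s^2$. Tensor products preserve the order between positive semidefinite matrices. Hence

$$\mathbb E|\mathcal Wq(E)-1|^2\le\mathbb E|q(E')-1|^2,$$

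where $E'$ has independent entries distributed as $\zeta$.

Let $W=U^\top E'V$, which has the same entry distribution, and let $B=\operatorname{diag}(A,A)H^{-1}\operatorname{diag}(A,A)$. Then

$$q(E')-1=\sum_{j\ge1}u^je_j(BW^\sharp),$$

where $e_j$ is the sum of the principal minors of order $j$. Terms of different degrees are orthogonal.

We can realize $W^\sharp$ as an orthogonal projection of a $2n\times2n$ matrix $G$ with independent circular Gaussian entries of variance $2s^2$. The remainder $G-W^\sharp$ is independent of $W$, and its law is invariant under multiplication by a phase. So $e_j(BW^\sharp)=\mathbb E[e_j(BG)\mid W]$.

Distinct minors of $G$ of order $j$ are orthogonal, with second moment $j!(2s^2)^j$. Jensen's inequality and the Cauchy–Binet formula give

$$\mathbb E|e_j(BW^\sharp)|^2\le(2s^2)^j\,j!\,e_j(BB^*)\le(2s^2\|B\|_F^2)^j.$$

Finally, let $d_a$ be the diagonal entries of $\operatorname{diag}(A^2,A^2)$. By Lemma 1,

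$$\|B\|_F^2\le\sum_{a,b}\frac{d_a^2+d_b^2}2\,|(H^{-1})_{ab}|^2\le2\|H^{-1}\|^2\,\frac v{\lambda^2}.$$

The total is therefore at most $\sum_{j\ge1}x^j\le2x$. ∎

**Lemma B.2.** In the setting of Proposition 2, $\mathbb P(\mathcal A)\ge1-\varepsilon$.

*Proof.* Fix a real $u_1$ with $0<|u_1|\le2/t$, and write $u=u_1(1+z)$. Consider the complex polydisc $|\alpha|,|\gamma|,|y-K|\le K/6$, $|z|\le1/16$. The matrix $H=H_{P+u\widetilde\Gamma}$ satisfies

$$\frac H{1+z}=KI+(P+u_1\widetilde\Gamma)^\sharp+\frac{(y-K)I-z(KI+P^\sharp)-\alpha J-i\gamma L}{1+z}.$$

The second term is real and skew-symmetric, and the third has norm at most $2K/3$. Thus $\|H^{-1}\|\le4/K$, whatever the size of $\Gamma$.

The function

$$h(\alpha,\gamma,y,z)=\frac{\mathcal W\det(H+u\widetilde E^\sharp)}{\det H}-1$$

is therefore analytic on this polydisc. Since $K\ge c\log(2+v)$, Lemma B.1 applies when $C_2$ is large. It gives $\mathbb E|h|^2\le C\sqrt\kappa\,\rho^2u_1^2$ at every point. Cauchy's integral formula in the four variables then yields

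$$\mathbb E\sup_{(\alpha,\gamma,y)\in\mathcal K,\ |z|\le1/32}|h|^2\le C\sqrt\kappa\,\rho^2u_1^2.$$

The choices $u_1=\pm(2/t)(31/32)^j$, $j\ge0$, cover all real $u$ with $0<|u|\le2/t$. Summing over them and applying Markov's inequality,

$$\mathbb P(\mathcal A^c)\le\frac{C\sqrt\kappa\,\rho^2}{\eta^2t^2}\le\varepsilon.\qquad∎$$

## C Proof of the lower bound

In this appendix $G$ is a real standard Gaussian matrix, and $m_j(\mu)$ is the $j$-th moment of $\mu$. We use that $\mathbb Ee^{\xi^2/4}\le\sqrt2$ when $\xi$ is sub-Gaussian with variance proxy $1$.

**Lemma C.1.** Let $Z$ be a bounded random matrix with $\mathbb E\exp(|\langle Z,Z'\rangle|/4)\le2$, where $Z'$ is an independent copy. For a law $\mu$ on $[-1/4,1/4]$, let $\mathbb P_\mu$ be the law of $\theta Z+G$, where $\theta\sim\mu$, $Z$ and $G$ are independent.

1. If $m_j(\mu_0)=m_j(\mu_1)$ for $1\le j\le m$, then $\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})\le2^{-m}$. If $\mathbb EZ=0$, the first moments need not agree.
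2. For a fixed $|\theta|\le1/4$, $\mathrm{TV}(\theta Z+G,G)\le2|\theta|$. If $\mathbb EZ=0$, this distance is at most $4\theta^2$.

*Proof.* Expanding the squared $L^2$ distance between the likelihood ratios with respect to $G$ gives

$$4\,\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})^2\le\sum_{j\ge1}\frac{\mathbb E\langle Z,Z'\rangle^j}{j!}\big(m_j(\mu_0)-m_j(\mu_1)\big)^2.$$

The $j$-th coefficient is at most $2\cdot4^j$, and the first vanishes if $\mathbb EZ=0$. The moment differences are at most $2\cdot4^{-j}$ in item 1 and $|\theta|^j$ in item 2. Summing the geometric series gives all the claims. ∎

**Lemma C.2.** Let $m\ge1$. In each of the following cases there are laws $\mu_0,\mu_1$ on $[-1/8,1/8]$ with the stated properties.

1. If $0\le x\le1/(4m)$: the moments of orders $2,\dots,m$ agree, and $m_1(\mu_0)-m_1(\mu_1)=x$.
2. If $0<\epsilon\le1/2$ and $0\le x\le\epsilon/(10m)$: the moments of orders $1,\dots,m$ agree, $\mu_0(\{0\})\ge1-\epsilon$, and $\mu_1(\{x\})\ge1-\epsilon$.

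*Proof.* By Bernstein's inequality, a polynomial $f$ of degree at most $m$ satisfies $|f'(z)|\le m\|f\|_\infty/\sqrt{1/64-z^2}$ on $(-1/8,1/8)$. On such polynomials, the functional $f\mapsto xf'(0)$ has norm at most $2$ in case 1. The functional $f\mapsto f(x)-f(0)$ has norm at most $\epsilon$ in case 2.

By the Hahn–Banach and Riesz theorems, each is represented by a signed measure $\omega_+-\omega_-$ whose total variation obeys the same bound. Both functionals vanish on constants, so $\omega_+$ and $\omega_-$ have equal mass.

In case 1, complete $\omega_+$ and $\omega_-$ to probability measures by adding mass at $0$. In case 2, add a unit atom at $0$ to $\omega_+$ and a unit atom at $x$ to $\omega_-$, then normalize. ∎

**Lemma C.3.** Let $S_0=\operatorname{diag}(s_{k_0+1},\dots,s_k)$, let $1\le h\le q\le k-k_0$, and set

$$\nu^2=\frac q{q-h+1}\Big(\sum_{j=k_0+1}^{k-q+1}s_j^{-2}\Big)^{-1}.$$

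There are random orthonormal vectors $w_1,\dots,w_h$ such that each $Z_a=\nu^{-1}S_0^{1/2}w_aw_a^\top S_0^{1/2}$ satisfies the hypothesis of Lemma C.1, conditionally on the other vectors.

*Proof.* For $1\le b\le\lfloor(k-k_0)/q\rfloor$, consider the block of indices $k-bq+1,\dots,k-(b-1)q$. Its largest singular value is $t_b=s_{k-bq+1}$. By monotonicity,

$$\sum_bt_b^{-2}\ge\frac1q\sum_{j=k_0+1}^{k-q+1}s_j^{-2}.$$

In each block, independently, draw a uniform orthonormal family $(w_{a,b})_{a\le h}$. Set $w_a=\sum_b\sqrt{\omega_b}\,w_{a,b}$, with $\omega_b=t_b^{-2}/\sum_{b'}t_{b'}^{-2}$. These vectors are orthonormal.

Fix $a$ and condition on the other vectors. The $w_{a,b}$ are then independent and uniform on unit spheres of subspaces of dimension $q-h+1$. A uniform unit vector in $\mathbb R^d$ is sub-Gaussian with variance proxy $1/d$. So, for a conditionally independent copy $w_a'$, the variable $w_a^\top S_0w_a'$ is sub-Gaussian with variance proxy

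$$\frac{\sum_b\omega_b^2t_b^2}{q-h+1}=\frac1{(q-h+1)\sum_bt_b^{-2}}\le\nu^2.$$

The claim follows from $\langle Z_a,Z_a'\rangle=(w_a^\top S_0w_a'/\nu)^2$. ∎

### Proof of Proposition 1

By scaling, take $\sigma=1$. For nuisances of the form $U\Gamma V^\top$, the statistic $U^\top YV$ is sufficient, so we may take $X=S$. Let $\delta=c_0\rho$ for a small universal $c_0$. We construct random matrices $\Gamma_0,\Gamma_1$ of rank at most $r$ such that

$$\mathrm{TV}(\Gamma_0+G,\ \delta S+\Gamma_1+G)\le1/4. \tag{8}$$

An estimator achieving a radius below $\delta/2$ would test these two laws with total error at most $1/2$, contradicting (8). Hence (8) implies $\mathcal R(X,r)\ge\delta/2$.

With $k$ as in Lemma 1, put

$$\ell=\lfloor v/100\rfloor,\qquad k_0=r-3\ell,\qquad h=k-2r+6\ell,\qquad q=h+\ell.$$

Lemma 1 gives $q\le9v$. If $\ell\ge1$, it also gives $2r\ge v_+\ge0.49v$, so $r\ge24\ell$. In all cases $k_0\ge0$ and $q\le k-k_0$.

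The matrices $\Gamma_i$ are block diagonal, with three independent blocks. Their ranks will be bounded as follows, and each column sums to $r$.

| Block | Indices | Rank in $\Gamma_0$ | Rank in $\Gamma_1$ |
|---|---|---|---|
| Head | $1,\dots,k_0$ | $k_0$ | $0$ |
| Middle | $k_0+1,\dots,k$ | $\ell$ | $k-k_0-h+\ell$ |
| Tail | $k+1,\dots,n$ | $2\ell$ | $2\ell$ |

The distance in (8) is at most the sum of the distances for the three blocks. On the head we take $\Gamma_0=\delta S$ and $\Gamma_1=0$, which contributes nothing. Write $S_0$ and $S_1$ for the middle and tail blocks of $S$. By Lemma 1, $\|S_1\|_F\le2\lambda\sqrt v$.

**Case $v<100$.** Here $\ell=0$, $h=q\le800$ and $\delta\le Cc_0/\lambda$. On the tail take both nuisances to be zero. The distance is at most $\delta\|S_1\|_F/2\le Cc_0$.

On the middle take

$$\Gamma_0=0,\qquad\Gamma_1=-\delta S_0^{1/2}\Big(I-\sum_{a\le h}w_aw_a^\top\Big)S_0^{1/2},$$

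so that $\Gamma_1$ has rank $k-k_0-h$. If $h=0$, the two laws coincide.

Otherwise, use the vectors of Lemma C.3. By (4) and monotonicity, $\sum_{r<j\le2r+1}s_j^{-2}\ge1/(4\lambda^2)$, so $\nu\le C\lambda$. We have $\delta S_0+\Gamma_1=\delta\nu\sum_aZ_a$. Remove these $h$ terms one at a time, conditioning each time on the other vectors. Lemma C.1 bounds the total distance by $2h\delta\nu\le Cc_0$. This proves (8) for small $c_0$.

**Case $v\ge100$.** Now $\ell\ge v/200$. Let $m=\lceil\log_2(32q)\rceil\le C\log(2+v)$.

*Middle block.* We have $k-q=2r-7\ell\ge3r/2$ and $k_0\le r$. Since $1-\pi_j$ is nondecreasing in $j$,

$$\sum_{j=k_0+1}^{k-q}\frac{\lambda^2}{s_j^2}\ge\frac13\sum_{j\le k-q}(1-\pi_j)\ge\frac{v_+-7\ell}3\ge0.14\,v.$$

Hence Lemma C.3 holds with $\nu\le C\lambda/\sqrt v$.

Apply Lemma C.2(2) with $x=\delta\nu$ and $\epsilon=\ell/(32h)$. This is allowed for small $c_0$, because $c\le\epsilon\le1/2$ and $\delta\nu\le Cc_0/m$. Under hypothesis $i$, draw $\theta_1,\dots,\theta_h$ independently from $\mu_i$, and let the mean of the block be $\sum_a\theta_aZ_a$. That is,

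$$\Gamma_i=S_0^{1/2}\Big(\sum_a\frac{\theta_a}\nu\,w_aw_a^\top-\delta\,\mathbf 1\{i=1\}\,I\Big)S_0^{1/2}.$$

Change the laws of the $\theta_a$ one at a time, conditioning on the other coefficients and vectors. Lemma C.1 bounds the total distance by $h2^{-m}$.

Call $a$ exceptional if $\theta_a\ne0$ under hypothesis $0$, or if $\theta_a\ne\delta\nu$ under hypothesis $1$. By Markov's inequality, there are more than $\ell$ exceptional indices with probability at most $1/32$. Condition each prior on the complementary event. The required rank bounds then hold by orthonormality of the $w_a$, and the distance is at most $h2^{-m}+1/16$.

*Tail block.* Suppose it is nonempty, and let $D=S_1/\|S_1\|_F=\operatorname{diag}(d_j)$. Draw independent vectors $z_1,\dots,z_{2\ell}$ with independent, symmetric entries $\pm\sqrt{d_j}$. The matrices $Z_a=z_az_a^\top-D$ are centered. For an independent copy, $\langle Z_a,Z_a'\rangle=\xi^2-1$, where $\xi$ is a Rademacher sum of variance $1$. Since $e^{1/4}\sqrt2<2$, Lemma C.1 applies.

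Use Lemma C.2(1) with $x=\delta\|S_1\|_F/\ell\le Cc_0/m$. Under hypothesis $i$, draw $\theta_1,\dots,\theta_\ell$ independently from $\mu_i$, and set

$$\theta_{\ell+1}=\dots=\theta_{2\ell}=\bar\theta=m_1(\mu_i)-\frac1\ell\sum_{a\le\ell}\theta_a,\qquad \Gamma_i=\sum_{a\le2\ell}\theta_az_az_a^\top.$$

Then $|\bar\theta|\le1/4$, $\operatorname{rank}\Gamma_i\le2\ell$, and

$$\Gamma_i-\ell\,m_1(\mu_i)D=\sum_{a\le2\ell}\theta_aZ_a.$$

We compare the laws of the right side plus $G$ under the two hypotheses. Conditionally on the first $\ell$ terms, removing the last $\ell$ costs at most $4\ell\bar\theta^2$ in total variation. Its expectation is at most $1/16$ under each hypothesis. Changing the laws of the first $\ell$ coefficients costs at most $\ell2^{-m}$.

Now translate both laws by $\ell\,m_1(\mu_0)D$. Since $\ell xD=\delta S_1$, we obtain

$$\mathrm{TV}(\Gamma_0+G,\ \delta S_1+\Gamma_1+G)\le\ell2^{-m}+1/8.$$

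The sum over the three blocks is at most $q2^{-m}+3/16\le7/32$, which proves (8). ∎
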